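# Stabilizability under Uniform Actuation Unpredictability for Arbitrary Gain Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that can push only along a random direction, revealed just before it acts, must contain growth in several dimensions without planning. For uniformly distributed directions, Arya, Chiu and Ranade located the threshold for second-moment stabilizability when the gain matrix is symmetric. This paper treats every real gain matrix.

Let $\kappa$ be the trace of the inverse Gramian of the time-reversed unstable dynamics. In every dimension, the single-input system is stabilizable if $\kappa<0.864$ and only if $\kappa\le1$. The threshold is exactly $\kappa=1$ when the unstable part is normal or two-dimensional. The eigenvalue condition of the symmetric case remains sufficient for all matrices. A nonlinear eigenvalue gives a necessary and sufficient condition for all matrices, including those on the threshold, where the answer depends on the remaining modes. In dimension three or more, finitely many polynomial inequalities cannot express this condition. The necessary condition, the eigenvalue condition, the normal case and the exact criterion extend to several inputs.

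## I. Introduction

When the direction of an actuator changes at random, a controller cannot schedule its effort across the unstable modes of a plant. Arya, Chiu and Ranade [1] isolated this difficulty in the system

$$\mathcal S:\qquad \mathbf X[n+1]=A\mathbf X[n]+\mathbf B[n]u[n].\tag{1}$$

The state $\mathbf X[n]\in\mathbb R^d$ is observed perfectly. The direction $\mathbf B[n]$ is uniform on the unit sphere and is shown to the controller before it picks the scalar $u[n]$. In terms of the eigenvalues $\lambda_i$ of $A$, put

$$\alpha(A)=\sum_{i:\,|\lambda_i|>1}\bigl(1-|\lambda_i|^{-2}\bigr).$$

The main theorem of [1] concerns symmetric, nonsingular $A$. It says that $\mathcal S$ is second-moment stabilizable if $\alpha<1$ and only if $\alpha\le1$. (The ratio $r$ used there lies on the same side of $1$ as $\alpha$.) The case $\alpha=1$ was settled only for $d=2$, and general gain matrices were left open.

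Eigenvalues alone cannot answer the general question. The matrices

$$A=\begin{pmatrix}2&t\\0&2\end{pmatrix}$$

all have $\alpha=3/2$, yet we will see that $\mathcal S$ is stabilizable exactly when $|t|\ge6\sqrt2$. We therefore look for a quantity that also registers the non-normality of $A$.

### A. Related work

Random losses in estimation and control were studied through intermittent Kalman filtering [2] and through packet-drop and fading models [3], [4]. In those models the actuation direction is fixed and only its availability or gain is random. Control capacity [5] measures the effect of random actuation in scalar systems. Hariyoshi and Ranade [6] studied a vector system like (1) with an extra random rotation at every step. The closest work is [1]. From it we take the greedy control in a weighted norm, the Riccati-type map, the diagonal form and trace constraint of that map, and its evaluation in the plane.

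Quadratic Lyapunov inequalities are a standard way to characterize exponential second-moment stability under i.i.d. parameters; see, for example, [7]. Our Lemma IV.2 is of this kind, and its proof uses a standard perturbation argument from nonlinear Perron–Frobenius theory [8]. Such criteria give no explicit threshold and do not decide boundedness on the threshold. Liu [11] applies Schur's inequality in a weighted norm to obtain an eigenvalue formula for a different problem, the design of unbiased low-rank samplers. A similar step appears in our Proposition V.4.

The Riccati map of (1) is an expected Gaussian projection. Dereziński, Liang, Liao and Mahoney [9] approximate such expectations by ridge resolvents, and Dereziński and Rebrova [10] refine the error bounds. That approximation is what suggests the index $\kappa$ below. Its guarantees need a weight matrix of large stable rank. Here the weight is an unknown that may be arbitrarily ill-conditioned, and our proofs do not use those guarantees.

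### B. Main contributions

We allow any real $A$ and any number $k$ of inputs. The model of [1] is $k=1$.

1. We prove the necessary condition $\kappa\le k$, where $\kappa$ is computed from one Lyapunov equation.
2. We prove that $\alpha<k$ is sufficient. For $k=1$, so is $\kappa<0.864$.
3. We obtain explicit necessary and sufficient conditions when the unstable part is normal, and when $k=1$ and there are at most two unstable modes.
4. We decide every system on the threshold. This is new even for diagonal $A$ and $k=1$.
5. For $k=1$ and $d\ge3$, we show that the exact condition is not semialgebraic.

Section II sets up the problem and Section III states the results. Section IV solves the planar case, and Section V proves the general one. Section VI lists open questions. Technical proofs are in the appendices.

## II. Problem Setup

Let $A$ be any real $d\times d$ matrix and let $1\le k\le d$. In (1), the $\mathbf B[n]$ are i.i.d. $d\times k$ matrices whose range is a uniformly distributed $k$-dimensional subspace. The control $u[n]\in\mathbb R^k$ may depend on $\mathbf X[0]$, on $\mathbf B[0],\dots,\mathbf B[n]$ and on private randomness. Only the range of $\mathbf B[n]$ matters, so we take its entries to be independent standard Gaussians.

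**Definition II.1.** The system $\mathcal S$ is *(second-moment) stabilizable* if, for every initial state, some strategy achieves $\limsup_n\mathbb E\|\mathbf X[n]\|^2<\infty$.

Let $m$ be the number of eigenvalues with $|\lambda_i|>1$, counted with algebraic multiplicity. Choose orthonormal coordinates whose last $d-m$ vectors span the invariant subspace of the other eigenvalues. Then

$$A=\begin{pmatrix}A_u&0\\A_{21}&A_s\end{pmatrix}.\tag{2}$$

We call $A_u$ the *unstable part*. If $A$ is normal, so is $A_u$. Define

$$G=\sum_{j\ge0}A_u^{-j}(A_u^{-j})^T,\qquad \kappa(A)=\operatorname{tr}G^{-1},$$

with $\kappa=0$ if $m=0$. The matrix $G_0=G-I$ is positive definite and satisfies

$$A_uG_0A_u^T=G=G_0+I.\tag{3}$$

If $A_u$ is normal, then $G^{-1}=I-A_u^{-1}A_u^{-T}$, and so $\kappa=\alpha$.

For $P\succeq0$ of any size $N$, let $\mathbf B$ be an $N\times k$ standard Gaussian matrix and define the symmetric matrix $\Phi(P)$ by

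$$x^T\Phi(P)x=\mathbb E\min_u\,(x+\mathbf Bu)^TP(x+\mathbf Bu).$$

Put $F_A(P)=A^T\Phi(P)A$ and

$$\rho(A)=\inf\{c>0:\ F_A(P)\preceq cP\text{ for some }P\succ0\}.$$

Note that $\rho(tA)=t^2\rho(A)$.

**Proposition II.2.**

(i) $\Phi$ is order preserving and positively homogeneous, and $0\preceq\Phi(P)\preceq P$. It is continuous on positive definite matrices. Whenever $P_j\to P$, we have $\limsup_jx^T\Phi(P_j)x\le x^T\Phi(P)x$.

(ii) If $C$ has orthonormal rows, then $\Phi(C^TPC)=C^T\Phi(P)C$.

(iii) Let $P=\operatorname{diag}(p_1,\dots,p_N)\succ0$. If $N\le k$, then $\Phi(P)=0$. If $N>k$, then

$$\Phi(P)=P(I-V),\qquad V=\operatorname{diag}(v_i),\qquad 0<v_i<1,\qquad\sum_iv_i=k.$$

Here $V$ is the expected orthogonal projection onto the range of $P^{1/2}\mathbf B$. For $k=1$,

$$v_i=\int_0^\infty\frac{p_i}{1+2tp_i}\prod_j(1+2tp_j)^{-1/2}\,dt.\tag{4}$$

*Proof.* See Appendix A. ∎

*Notation.* Boldface marks the state, the actuation and the random objects built from them. The symbol $\preceq$ is the semidefinite order. By (ii), an orthogonal change of coordinates makes any given weight $P$ diagonal. Such a change does not affect $\alpha$, $\kappa$ or $\rho$.

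## III. Main Results

Systems on the threshold are decided by the following condition.

> **(C)** $A$ has no eigenvalue of modulus one, and either $m=d$ or $m\ge k+2$.

**Theorem III.1.** Let $A$ be any real $d\times d$ matrix.

(a) If $\mathcal S$ is stabilizable, then $\kappa(A)\le k$.

(b) If $\alpha(A)<k$, then $\mathcal S$ is stabilizable. For $k=1$, it is also stabilizable if $\kappa(A)<108/125=0.864$.

(c) Suppose that $A_u$ is normal, or that $k=1$ and $m\le2$. Then $\mathcal S$ is stabilizable if and only if either $\kappa(A)<k$, or $\kappa(A)=k$ and (C) holds.

For symmetric $A$ and $k=1$, part (c) contains the theorem of [1] and closes its gap at $r=1$. Every spectrum of a real matrix is the spectrum of a real normal matrix. Hence the constant $k$ cannot be improved in (a) or in the first statement of (b).

**Theorem III.2.** For every real $A$, the system $\mathcal S$ is stabilizable if and only if either $\rho(A)<1$, or $\rho(A)=1$ and (C) holds.

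The new content of this theorem is the case $\rho=1$, where even a stable mode can destroy stabilizability. Take $k=1$ and $a=\sqrt{3/2}$. The following matrices all have $\alpha=\kappa=1$.

| Gain matrix | Stabilizable |
|---|---|
| $\operatorname{diag}(\sqrt2,\sqrt2)$ | yes |
| $\operatorname{diag}(\sqrt2,\sqrt2,1/2)$ | no |
| $\operatorname{diag}(a,a,a,1/2)$ | yes |
| $\operatorname{diag}(a,a,a,1)$ | no |

For $k=1$, the criterion of Theorem III.2 involves the integrals (4). It cannot be reduced to algebra.

**Theorem III.3.** For $k=1$ and every $d\ge3$, the set of gain matrices for which $\mathcal S$ is stabilizable is not semialgebraic. In particular, $0.864$ cannot be replaced by $1$ in Theorem III.1(b).

The proofs are organized around the identity $\Phi(Q^{-1})^{-1}=Q+\Gamma$, which defines a matrix $\Gamma$ commuting with $Q$. If $\Gamma$ were a multiple of the identity, the equation $F_A(P)=P$ would reduce to (3), and the constraint $\sum v_i=k$ would read $\kappa=k$. This is what happens in the plane. In higher dimension $\Gamma$ need not be scalar, but its eigenvalues are ordered like those of $Q$. We show that this ordering alone forces $\kappa\le k$. The sufficient conditions come from two trace inequalities. On the threshold, every stabilizing strategy must be asymptotically greedy, and we examine the noise that the greedy control injects into the other modes.

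## IV. An Illustrative 2D Example

**Theorem IV.1.** Let $d=2$, $k=1$, $A=(a_{ij})$ and $D=\det A$. If $m\le1$, then $\mathcal S$ is stabilizable. If $m=2$, it is stabilizable if and only if

$$(D^2-\operatorname{tr}A^2)(D-1)^2\le(a_{12}-a_{21})^2.\tag{5}$$

For symmetric $A$, (5) is the condition $\lambda_1^2\lambda_2^2\le\lambda_1^2+\lambda_2^2$ of [1]. For the matrix in the introduction, it reads $72\le t^2$.

We first record a lemma that holds for all $d$ and $k$.

**Lemma IV.2.**

(i) If $F_A(P)\succeq cP$ for some $c\ge0$ and some nonzero $P\succeq0$, then $\rho(A)\ge c$.

(ii) There are matrices $P_j\succ0$ of trace one and numbers $c_j\to\rho(A)$ with $F_A(P_j)\preceq c_jP_j$, such that $P_j$ converges to a matrix $P$ with $F_A(P)\succeq\rho(A)P$. If $F_A$ preserves diagonal matrices, the $P_j$ can be chosen diagonal.

(iii) $\mathcal S$ is stabilizable if $\rho(A)<1$, and is not stabilizable if $\rho(A)>1$.

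*Proof.* See Appendix B. ∎

*Proof of Theorem IV.1.* If $m\le1$, then $\alpha<1$ and Theorem III.1(b) applies. Let $m=2$. We will use the elementary integral

$$\frac1{2\pi}\int_0^{2\pi}\frac{\cos^2\vartheta\,d\vartheta}{x^2\cos^2\vartheta+y^2\sin^2\vartheta}=\frac1{x(x+y)},\qquad x,y>0.\tag{6}$$

As in [1], it gives $v_i=\sqrt{p_i}/(\sqrt{p_1}+\sqrt{p_2})$. Therefore, for every $2\times2$ matrix $Q\succ0$,

$$\Phi(Q^{-1})=\bigl(Q+\sqrt{\det Q}\,I\bigr)^{-1}.$$

Take $P=G_0^{-1}$. By (3),

$$P=A^T(G_0+I)^{-1}A,\qquad F_A(P)=A^T\bigl(G_0+\sqrt{\det G_0}\,I\bigr)^{-1}A.$$

So $F_A(P)\prec P$, $F_A(P)=P$ or $F_A(P)\succ P$ according as $\det G_0$ is greater than, equal to or less than $1$. Also $\kappa-1=(1-\det G_0)/\det G$. By the definition of $\rho$ and Lemma IV.2(i),

$$\operatorname{sign}(\rho(A)-1)=\operatorname{sign}(\kappa(A)-1).\tag{7}$$

When $F_A(P)=P$, the greedy control of Appendix B keeps $\mathbb E\,\mathbf X[n]^TP\mathbf X[n]$ constant. Thus $\mathcal S$ is stabilizable exactly when $\det G_0\ge1$. Appendix C shows that this is (5). ∎

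## V. Proofs of Theorems III.1 and III.2

### A. Reduction to unstable modes

**Lemma V.1.** If $m\ge1$, then $\rho(A_u)\le\rho(A)$. If $\rho(A)\ge1$, then $m>k$ and $\rho(A_u)=\rho(A)$. In that case there are also a matrix $\bar A$ of size $N>k$, with all eigenvalues outside the unit circle, and a matrix $\bar P\succ0$, such that

$$F_{\bar A}(\bar P)\succeq\rho(A)\bar P,\qquad\alpha(\bar A)\le\alpha(A),\qquad\kappa(\bar A)\le\kappa(A).$$

*Proof.* If $C$ has orthonormal rows and $CA=\bar AC$, then Proposition II.2(ii) gives

$$F_A(C^T\bar PC)=C^TF_{\bar A}(\bar P)C.\tag{8}$$

Taking $C=(I\ \ 0)$ and using Lemma IV.2(i) and (ii), we get $\rho(A_u)\le\rho(A)$.

Let $\rho=\rho(A)\ge1$, and take $P\ne0$ with $F_A(P)\succeq\rho P$. Since $A^TPA\succeq\rho P$, the preimage of $\ker P$ under $A$ lies in $\ker P$. Its dimension is at least $\dim\ker P$, so it equals $\ker P$. Thus $\ker P$ is invariant under $A$.

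Write $P=C^T\bar PC$, where $\bar P\succ0$ and $C$ has $N$ orthonormal rows. Then $CA=\bar AC$ for some $\bar A$, and $F_{\bar A}(\bar P)\succeq\rho\bar P$ by (8). This forces $N>k$ and $\bar A$ invertible. Since $\Phi(\bar P)\prec\bar P$, we obtain $\bar A^T\bar P\bar A\succ\bar P$. Hence all eigenvalues of $\bar A$ lie outside the unit circle.

It follows that $C$ vanishes on the invariant subspace belonging to $A_s$. So $C=(C'\ \ 0)$ and $C'A_u=\bar AC'$. Applying (8) to $A_u$ gives $\rho(A_u)\ge\rho$. The eigenvalues of $\bar A$ are among those of $A_u$, which gives the bound on $\alpha$. The Gramian of $\bar A$ is $C'GC'^T$, and $(C'GC'^T)^{-1}\preceq C'G^{-1}C'^T$, which gives the bound on $\kappa$. ∎

### B. The necessary condition

For a diagonal $P\succ0$ of size greater than $k$, write

$$Q=P^{-1}=\operatorname{diag}(q_i),\qquad H=\Phi(P)^{-1}=\operatorname{diag}(q_i+\gamma_i).$$

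Then $\gamma_i>0$ and $v_i=\gamma_i/(q_i+\gamma_i)$.

**Lemma V.2.** If $q_i\le q_j$, then $\gamma_i\le\gamma_j$ and $v_i\ge v_j$.

*Proof.* See Appendix D. ∎

We also use Ostrowski's theorem [12, Thm. 4.5.9]. If $M$ is symmetric and $K$ is invertible, then the $j$th largest eigenvalue of $KMK^T$ is that of $M$ times a number between the extreme eigenvalues of $KK^T$.

**Proposition V.3.** If $\rho(A)\le1$, then $\kappa(A)\le k$. If $\rho(A)<1$, then $\kappa(A)<k$.

*Proof.* If $m\le k$, then $\kappa<k$ because $G\succ I$. Let $m>k$. By Lemma V.1 we may assume $A=A_u$.

Suppose $\rho(A)\le1$ and fix $c>1$. Choose $P\succ0$ with $F_A(P)\preceq cP$, and make it diagonal. The inequality says that $K=H^{-1/2}AQ^{1/2}$ has $\|K\|^2\le c$. Put

$$W_0=Q^{-1/2}G_0Q^{-1/2},\qquad W=H^{-1/2}GH^{-1/2},\qquad\theta_i=1/\gamma_i.$$

Since $H^{-1}=\operatorname{diag}(v_i\theta_i)$, the two equalities in (3) give

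$$W=KW_0K^T,\qquad W=(I-V)^{1/2}W_0(I-V)^{1/2}+\operatorname{diag}(v_i\theta_i).\tag{9}$$

Moreover,

$$\kappa=\operatorname{tr}(H^{-1}W^{-1})=\sum_iv_i\theta_i(W^{-1})_{ii}.$$

*Step 1: update one coordinate at a time.* Let $D_i$ be the identity matrix with its $i$th diagonal entry replaced by $\sqrt{1-v_i}$. Define

$$W_i=D_iW_{i-1}D_i+v_i\theta_ie_ie_i^T,\qquad i=1,\dots,m.$$

By (9), $W_m=W$. For $j\ne i$, the bound $W_j\succeq D_jW_{j-1}D_j$ gives $(W_j^{-1})_{ii}\le(W_{j-1}^{-1})_{ii}$. Hence $(W^{-1})_{ii}\le(W_i^{-1})_{ii}$.

Let $t_i=\det W_i/\det W_{i-1}$. The determinant formula for the rank-one update $W_i-v_i\theta_ie_ie_i^T$ gives

$$v_i\theta_i(W_i^{-1})_{ii}=1-\frac{1-v_i}{t_i}\le v_i+(1-v_i)\log t_i,$$

where we used $1-1/t\le\log t$. Summing over $i$,

$$\kappa\le k+\sum_i(1-v_i)\log t_i.\tag{10}$$

*Step 2: make the sum telescope.* Let $\nu(w)=\max\{v_j:\theta_j<w\}$, with value $0$ if the set is empty. By Lemma V.2, $\nu(w)\le v_i$ for $w\le\theta_i$, and $\nu(w)\ge v_i$ for $w>\theta_i$. Define

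$$f(w)=\int_1^w\frac{1-\nu(s)}s\,ds,\qquad g_i(w)=f(w)-(1-v_i)\log w.$$

Then $g_i$ is nondecreasing on $(0,\theta_i]$ and nonincreasing on $[\theta_i,\infty)$.

Now observe that

$$W_i-\theta_iI=D_i(W_{i-1}-\theta_iI)D_i.$$

Since $D_i$ is a contraction, Ostrowski's theorem places each ordered eigenvalue of $W_i$ between $\theta_i$ and the corresponding eigenvalue of $W_{i-1}$. Therefore $\operatorname{tr}g_i(W_i)\ge\operatorname{tr}g_i(W_{i-1})$, that is,

$$(1-v_i)\log t_i\le\operatorname{tr}f(W_i)-\operatorname{tr}f(W_{i-1}).$$

With (10), this gives $\kappa\le k+\operatorname{tr}f(W)-\operatorname{tr}f(W_0)$.

*Step 3: close the loop.* By the first equality in (9), each ordered eigenvalue of $W$ is at most $c$ times that of $W_0$. The function $f$ is nondecreasing and satisfies $f(cw)\le f(w)+\log c$. So $\kappa\le k+m\log c$. Letting $c\downarrow1$ proves the first claim.

If $\rho(A)<1$, choose $t>1$ with $\rho(tA)\le1$. The Gramian of $tA$ is strictly smaller than that of $A$, so $\kappa(A)<\kappa(tA)\le k$. ∎

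### C. The sufficient conditions

**Proposition V.4.** If $\rho(A)\ge1$, then $\alpha(A)\ge k$. If $\rho(A)>1$, then $\alpha(A)>k$.

*Proof.* Take $\bar A$ and a diagonal $\bar P$ from Lemma V.1, and let $T=\bar P^{1/2}\bar A^{-1}\bar P^{-1/2}$. The inequality $F_{\bar A}(\bar P)\succeq\rho(A)\bar P$ reads $I-V\succeq\rho(A)T^TT$. Take traces. Schur's inequality says that the squared Frobenius norm is at least the sum of the squared moduli of the eigenvalues, so

$$N-k\ge\rho(A)\|T\|_F^2\ge\rho(A)\sum_i|\lambda_i(\bar A)|^{-2}.$$

Hence $\alpha(A)\ge\alpha(\bar A)\ge k+(\rho(A)-1)\sum_i|\lambda_i(\bar A)|^{-2}$. ∎

The Gramian test needs a dimension-free comparison of the two probability vectors $(p_i)$ and $(v_i)$.

**Lemma V.5.** If $k=1$ and $\sum_ip_i=1$, then $\bigl(\sum_i\sqrt{p_iv_i}\bigr)^2\ge108/125$.

*Proof.* See Appendix E. ∎

**Proposition V.6.** If $k=1$ and $\rho(A)\ge1$, then $\kappa(A)\ge108/125$.

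*Proof.* By Lemma V.1, we may assume that $A=A_u$ and that $F_A(P)\succeq P$ for a diagonal $P\succ0$ of trace one. By (3),

$$\operatorname{tr}(\Phi(P)G)=\operatorname{tr}(F_A(P)G_0)\ge\operatorname{tr}(PG_0)=\operatorname{tr}(PG)-1.$$

Thus $\operatorname{tr}(PVG)\le1$. The Cauchy–Schwarz inequality for the trace gives

$$\Bigl(\sum_i\sqrt{p_iv_i}\Bigr)^2=\Bigl(\operatorname{tr}\bigl[(PV)^{1/2}G^{1/2}\,G^{-1/2}\bigr]\Bigr)^2\le\operatorname{tr}(PVG)\operatorname{tr}G^{-1}\le\kappa.$$

Now apply Lemma V.5. ∎

### D. Systems on the threshold

**Lemma V.7.** If $\rho(A)=1$, then $F_{A_u}(P)=P$ for some $P\succ0$. If $F_{A_u}$ preserves diagonal matrices, $P$ can be chosen diagonal.

*Proof.* See Appendix F. ∎

*Proof of Theorem III.2.* By Lemma IV.2(iii), only $\rho(A)=1$ remains. Take $P$ from Lemma V.7, in coordinates where it is diagonal. Split $\mathbf X$ and $\mathbf B$ into blocks with subscripts $u$ and $s$, as in (2). The greedy control is

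$$u^\star[n]=-\mathbf L[n]\mathbf X_u[n],\qquad\mathbf L=(\mathbf B_u^TP\mathbf B_u)^{-1}\mathbf B_u^TPA_u.$$

Let $a_n=\mathbb E\,\mathbf X_u[n]^TP\mathbf X_u[n]$. Completing the square shows that, for every strategy,

$$a_{n+1}=a_n+\mathbb E\bigl\|P^{1/2}\mathbf B_u[n](u[n]-u^\star[n])\bigr\|^2.\tag{11}$$

We claim that, for every $y\ne0$,

$$\mathbb E\|\mathbf Ly\|^2>0,\qquad\text{and}\qquad\mathbb E\|\mathbf Ly\|^2<\infty\iff m\ge k+2.\tag{12}$$

Write $\mathbf B_u=\mathbf O\boldsymbol\Omega^{1/2}$, where $\mathbf O$ is a uniform orthonormal frame, independent of the Wishart matrix $\boldsymbol\Omega=\mathbf B_u^T\mathbf B_u$. Then $\mathbf Ly=\boldsymbol\Omega^{-1/2}\zeta$, where $\zeta=(\mathbf O^TP\mathbf O)^{-1}\mathbf O^TPA_uy$ is bounded and almost surely nonzero. Given $\mathbf O$, the variable $\zeta^T\boldsymbol\Omega^{-1}\zeta$ is distributed as $\|\zeta\|^2/\chi^2_{m-k+1}$ [13, Thm. 3.2.12]. Its mean is finite exactly when $m-k+1\ge3$. This proves (12).

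*Sufficiency of (C).* Use $u^\star$. By (11), $a_n$ is constant, which is enough if $m=d$. Otherwise $A_s$ has spectral radius below one and $m\ge k+2$. By (12), the input $A_{21}\mathbf X_u[n]+\mathbf B_s[n]u^\star[n]$ that drives $\mathbf X_s$ is bounded in $L^2$. Hence so is $\mathbf X_s[n]$.

*Necessity of (C).* Start from a state with $\mathbf X_u[0]\ne0$. Suppose that some strategy keeps $\Sigma_n=\mathbb E\,\mathbf X[n]\mathbf X[n]^T$ bounded for all large $n$. By (11), $a_n\ge a_0>0$ and $\mathbf B_u[n](u[n]-u^\star[n])\to0$ in $L^2$.

Let $\mathbf J=A-\mathbf B(\mathbf L\ \ 0)$ be the greedy closed-loop matrix, so that

$$\mathbf X[n+1]=\mathbf J[n]\mathbf X[n]+\mathbf B[n](u[n]-u^\star[n]).$$

Fix $\delta>0$. Let $\chi[n]$ indicate the event that $\mathbf B_u[n]$ has least singular value at least $\delta$ and $\|\mathbf B[n]\|\le1/\delta$. Multiplied by $\chi[n]$, the last term above tends to zero in $L^2$. The matrix $\chi[n]\mathbf J[n]$ is bounded and independent of $\mathbf X[n]$. Therefore

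$$\Sigma_{n+1}\succeq\mathbb E\bigl[\chi[n]\mathbf X[n+1]\mathbf X[n+1]^T\bigr]=\mathbb E[\chi\,\mathbf J\Sigma_n\mathbf J^T]+o(1).$$

Let $\Sigma$ be a limit point of the Cesàro averages of the bounded tail of $(\Sigma_n)$. Averaging, and then letting $\delta\downarrow0$ by monotone convergence, gives

$$\Sigma\succeq\mathbb E[\mathbf J\Sigma\mathbf J^T].\tag{13}$$

Let $\xi=(\xi_u,\xi_s)$ be a centered Gaussian vector with covariance $\Sigma$, independent of $\mathbf B$. Then $\mathbb E\,\xi_u^TP\xi_u\ge a_0>0$.

Suppose $m<d$. By (13), the lower block $A_{21}\xi_u+A_s\xi_s-\mathbf B_s\mathbf L\xi_u$ of $\mathbf J\xi$ is square integrable. Since $\mathbb E\|\mathbf B_s\mathbf L\xi_u\|^2=(d-m)\,\mathbb E\|\mathbf L\xi_u\|^2$, (12) forces $m\ge k+2$.

Suppose also that $A$ has an eigenvalue $\mu$ with $|\mu|=1$. The matrix $\mathbf J$ is now square integrable, with mean

$$\bar J=\begin{pmatrix}(I-V)A_u&0\\A_{21}&A_s\end{pmatrix}.$$

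Its upper left block has spectral radius below one, because

$$A_u^TP(I-V)^2A_u\prec A_u^TP(I-V)A_u=P.$$

So $\bar J$ has a complex left eigenvector $w=(w_u,w_s)$ for $\mu$ with $w_s\ne0$. Given $(\mathbf B_u,\xi)$, the term $w_s^*\mathbf B_s\mathbf L\xi_u$ has mean zero and variance $\|w_s\|^2\|\mathbf L\xi_u\|^2$. Hence (13) gives

$$w^*\Sigma w\ge\mathbb E|w^*\bar J\xi|^2+\mathbb E|w^*(\mathbf J-\bar J)\xi|^2\ge w^*\Sigma w+\|w_s\|^2\,\mathbb E\|\mathbf L\xi_u\|^2.$$

The last term is positive by (12), a contradiction. Thus (C) holds. ∎

### E. Completing the proof of Theorem III.1

Part (a) follows from Lemma IV.2(iii) and Proposition V.3. Under either hypothesis of (b), Propositions V.4 and V.6 give $\rho(A)<1$, so $\mathcal S$ is stabilizable.

For (c), Theorem III.2 reduces the claim to $\operatorname{sign}(\rho(A)-1)=\operatorname{sign}(\kappa(A)-k)$. If $A_u$ is normal, then $\kappa=\alpha$, and this follows from Propositions V.3 and V.4. That also covers $m\le1$. If $k=1$ and $m=2$, it follows from (7) applied to $A_u$, together with Lemma V.1. ∎

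Theorem III.3 is proved in Appendix G.

## VI. Conclusions and Future Work

The eigenvalue condition of [1] guarantees stabilizability for every gain matrix, and normal matrices are the hardest to stabilize among those with a given spectrum. For one input, a single Lyapunov equation locates the threshold in the window $0.864\le\kappa\le1$, whatever the dimension. We have not determined the best lower end of this window; Theorem III.3 shows that it is strictly below one. The value of knowing future directions, also raised in [1], is not addressed here.

## VII. Appendices

### A. Proof of Proposition II.2

Monotonicity, homogeneity and the bounds follow from the definition. They imply continuity at $P\succ0$, since nearby matrices lie between $(1-\varepsilon)P$ and $(1+\varepsilon)P$. In general, $P_j\preceq P+\varepsilon I$ for large $j$. Also $\Phi(P+\varepsilon I)\downarrow\Phi(P)$ as $\varepsilon\downarrow0$, by exchanging the infima over $u$ and $\varepsilon$ and using dominated convergence. This proves (i).

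Part (ii) holds because $C\mathbf B$ is again a standard Gaussian matrix.

If $N\le k$, then $\mathbf B$ is almost surely onto, so $\Phi(P)=0$. If $N>k$, least squares gives $\Phi(P)=P^{1/2}(I-\mathbb E\boldsymbol\Pi)P^{1/2}$, where

$$\boldsymbol\Pi=P^{1/2}\mathbf B(\mathbf B^TP\mathbf B)^{-1}\mathbf B^TP^{1/2}$$

is an orthogonal projection of rank $k$. Changing the sign of a row of $\mathbf B$ shows that $\mathbb E\boldsymbol\Pi$ is diagonal. Almost surely, $e_i$ is neither in the range of $\boldsymbol\Pi$ nor orthogonal to it, so $0<v_i<1$. For $k=1$ we have $v_i=\mathbb E[p_i\mathbf b_i^2/\sum_jp_j\mathbf b_j^2]$. Writing $1/s=\int_0^\infty e^{-ts}dt$ and evaluating the Gaussian integrals gives (4). ∎

### B. Proof of Lemma IV.2

(i) Suppose $F_A(P')\preceq c'P'$ with $P'\succ0$, and choose $\tau$ with $P\preceq\tau P'$. Iterating gives $c^nP\preceq F_A^n(P)\preceq\tau c'^nP'$ for all $n$. So $c\le c'$.

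(ii) Fix $\varepsilon>0$. The map

$$P\mapsto\frac{F_A(P)+\varepsilon I}{\operatorname{tr}(F_A(P)+\varepsilon I)}$$

is a continuous self-map of the compact convex set

$$\Bigl\{P:\ \operatorname{tr}P=1,\ P\succeq\frac{\varepsilon}{\|A\|^2+d\varepsilon}I\Bigr\}.$$

Brouwer's theorem gives $F_A(P_\varepsilon)+\varepsilon I=c_\varepsilon P_\varepsilon$, and $\rho(A)\le c_\varepsilon\le\|A\|^2+d\varepsilon$. Along a sequence $\varepsilon\downarrow0$, let $P_\varepsilon\to P$ and $c_\varepsilon\to c$. Proposition II.2(i) gives $F_A(P)\succeq cP$. By part (i), $c=\rho(A)$. If $F_A$ preserves diagonal matrices, apply Brouwer's theorem to the diagonal matrices in the same set.

(iii) For every strategy and every $P\succeq0$,

$$\mathbb E\,\mathbf X[n+1]^TP\mathbf X[n+1]\ge\mathbb E\,\mathbf X[n]^TF_A(P)\mathbf X[n].$$

Equality holds for the greedy control, which minimizes $\mathbf X[n+1]^TP\mathbf X[n+1]$. If $\rho(A)<1$, choose $P\succ0$ with $F_A(P)\preceq cP$ and $c<1$. The greedy control then gives exponential decay. If $\rho(A)>1$, take $P$ from (ii) and an initial state outside $\ker P$. The weighted second moment then grows at least like $\rho(A)^n$. ∎

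### C. The planar formula

By (3), $D^2\det G_0=\det G=\det G_0+\operatorname{tr}G-1$. Since $D^2>1$, the condition $\det G_0\ge1$ is equivalent to $\operatorname{tr}G\ge D^2$.

Let $M=A^{-1}$ have eigenvalues $\mu_1,\mu_2$, and put

$$e=\frac1D,\qquad\sigma=\operatorname{tr}M^2=\frac{\operatorname{tr}A^2}{D^2},\qquad\eta=(M_{12}-M_{21})^2=\frac{(a_{12}-a_{21})^2}{D^2}.$$

By the Cayley–Hamilton theorem, $M^j-z_jM$ is a multiple of $I$, where $z_j=(\mu_1^j-\mu_2^j)/(\mu_1-\mu_2)$, read as a limit if $\mu_1=\mu_2$. Hence $\|M^j\|_F^2=\operatorname{tr}M^{2j}+\eta z_j^2$. Summing the geometric series,

$$\operatorname{tr}G=\frac{2-\sigma+\eta(1+e)/(1-e)}{1-\sigma+e^2}.$$

The denominator equals $(1-\mu_1^2)(1-\mu_2^2)>0$, and $|e|<1$. So $\operatorname{tr}G\ge e^{-2}$ is equivalent to $\eta\ge(1-\sigma)(1-e)^2/e^2$. Multiplying by $D^2$ gives (5). ∎

### D. Proof of Lemma V.2

Take $i=1$ and $j=2$, so that $q_1\le q_2$. For $\varepsilon>0$, let

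$$\mathbf R_\varepsilon=P-P\mathbf B(\mathbf B^TP\mathbf B+\varepsilon I)^{-1}\mathbf B^TP.$$

Then $0\preceq\mathbf R_\varepsilon\preceq P$, and $\mathbb E\mathbf R_\varepsilon\to\Phi(P)$ as $\varepsilon\downarrow0$.

Let $\mathbf B_2$ consist of the first two rows of $\mathbf B$, and let $\mathbf M=\varepsilon I+\sum_{l\ge3}p_l\mathbf b_l\mathbf b_l^T$, where $\mathbf b_l^T$ is row $l$. By the Woodbury identity, the leading $2\times2$ block of $\mathbf R_\varepsilon$ is

$$\bigl(\operatorname{diag}(q_1,q_2)+\mathbf S\bigr)^{-1},\qquad\mathbf S=\mathbf B_2\mathbf M^{-1}\mathbf B_2^T.$$

The law of $\mathbf S$ is rotation invariant. Given its eigenvalues $s_1,s_2\ge0$, we may therefore take $\mathbf S$ to be $\operatorname{diag}(s_1,s_2)$ rotated by a uniform angle $\vartheta$. Put $a_l=\sqrt{q_1+s_l}$ and $b_l=\sqrt{q_2+s_l}$. The two diagonal entries of the block are

$$\frac{b_2^2\cos^2\vartheta+b_1^2\sin^2\vartheta}{a_1^2b_2^2\cos^2\vartheta+a_2^2b_1^2\sin^2\vartheta},\qquad\frac{a_1^2\cos^2\vartheta+a_2^2\sin^2\vartheta}{a_1^2b_2^2\cos^2\vartheta+a_2^2b_1^2\sin^2\vartheta}.$$

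By (6), their averages over $\vartheta$ are $1/(\omega a_1a_2)$ and $1/(\omega b_1b_2)$, where

$$\omega=\frac{a_1b_2+a_2b_1}{a_1b_1+a_2b_2}.$$

Since $a_l^2-b_l^2=q_1-q_2$, expanding the product gives $\omega(a_1a_2-b_1b_2)=q_1-q_2$. So the two averages are $1/(q_1+\tau)$ and $1/(q_2+\tau)$ for one and the same $\tau=\tau(s_1,s_2)$. Here $\tau\ge0$ because $\mathbf R_\varepsilon\preceq P$.

Thus $\phi_l:=\mathbb E(\mathbf R_\varepsilon)_{ll}=\mathbb E[1/(q_l+\tau)]$ for $l=1,2$. This gives $q_1\phi_1\le q_2\phi_2$. Two decreasing functions of $\tau$ are nonnegatively correlated, so it also gives

$$\phi_1-\phi_2=(q_2-q_1)\,\mathbb E\frac1{(q_1+\tau)(q_2+\tau)}\ge(q_2-q_1)\phi_1\phi_2.$$

As $\varepsilon\downarrow0$, $\phi_l\to(1-v_l)/q_l=1/(q_l+\gamma_l)>0$. The first inequality becomes $v_1\ge v_2$. The second, divided by $\phi_1\phi_2$, becomes $\gamma_1\le\gamma_2$. ∎

### E. Proof of Lemma V.5

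Order the weights so that $p_1\ge p_2\ge\cdots$. In (4), put $x_i=\frac12\log(1+2tp_i)$ and change variables from $t$ to $x=\sum_ix_i$. This gives

$$v_i=\int_0^\infty w_i(x)e^{-x}\,dx,\qquad w_i=\frac{dx_i}{dx},\qquad\sum_iw_i=1.$$

Fix $x>0$ and let $s_i=\sinh x_i$. As functions of $i$, the weight $p_i$ is proportional to $s_ie^{x_i}$, and $w_i$ is proportional to $s_ie^{-x_i}$. Therefore

$$\Bigl(\sum_i\sqrt{p_iw_i}\Bigr)^2=\frac{(\sum_is_i)^2}{(\sum_is_i)^2+\Delta},\qquad\Delta=2\sum_{i<j}s_is_j\bigl(\cosh(x_i-x_j)-1\bigr).\tag{14}$$

We claim that

$$\Delta\le\frac{x^2}8\Bigl(\sum_is_i\Bigr)^2.\tag{15}$$

For $0\le y\le a$ we have $\sinh y\le ye^y$ and $\cosh(a-y)-1\le e^{-y}(\cosh a-1)$. With $y_i=\sum_{j>i}x_j$, it follows that

$$\Delta\le\sum_i2s_iy_i(\cosh x_i-1).$$

On the other hand, $(\sum_is_i)^2\ge\sum_is_i(s_i+2y_i)$ and $x\ge x_i+y_i$. So (15) follows once we show that, for all $a,y\ge0$,

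$$16y(\cosh a-1)\le4ay(\sinh a+a)\le(a+y)^2(\sinh a+2y).$$

The first inequality holds by comparing Taylor coefficients in $a$. For the second, the right side minus the middle equals

$$(a-y)^2\sinh a+2y(a+y)^2-4a^2y.$$

Since $\sinh a\ge a$, this is at least $a(a-2y)^2+ay^2+2y^3\ge0$. This proves (15).

By (14) and (15), $\sum_i\sqrt{p_iw_i(x)}\ge(1+x^2/8)^{-1/2}$. Let $g(x)=e^{-x/4}(1+x^2/8)^{1/2}$. Applying the Cauchy–Schwarz inequality for each $i$,

$$\Bigl(\int_0^\infty g^2e^{-x}dx\Bigr)^{1/2}\sum_i\sqrt{p_iv_i}\ \ge\int_0^\infty g\sum_i\sqrt{p_iw_i}\;e^{-x}dx\ \ge\int_0^\infty e^{-5x/4}dx=\frac45.$$

Finally, $\int_0^\infty g^2e^{-x}dx=\frac23+\frac2{27}=\frac{20}{27}$, and $\frac{16}{25}\cdot\frac{27}{20}=\frac{108}{125}$. ∎

### F. Proof of Lemma V.7

By Lemma V.1, $\rho(A_u)=1$. Take $P_j\to P$ and $c_j\to1$ from Lemma IV.2(ii), applied to $A_u$. It suffices to prove $P\succ0$, since continuity then gives $F_{A_u}(P)\preceq P\preceq F_{A_u}(P)$. We know that $\operatorname{rank}P>k$, because otherwise $\Phi(P)=0$.

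Let $q^{(j)}$ be the largest eigenvalue of $Q_j=P_j^{-1}$. Let $\gamma^{(j)}$ and $v^{(j)}$ be the corresponding values of $\gamma_i$ and $v_i$. The inequality $F_{A_u}(P_j)\preceq c_jP_j$ is equivalent to $A_uQ_jA_u^T\preceq c_j\Phi(P_j)^{-1}$. By Lemma V.2,

$$A_uQ_jA_u^T\preceq c_j\bigl(Q_j+\gamma^{(j)}I\bigr).$$

For large $j$ we can iterate this inequality to obtain

$$Q_j\preceq\gamma^{(j)}\sum_{l\ge1}c_j^lA_u^{-l}(A_u^{-l})^T\preceq\Lambda\gamma^{(j)}I,$$

with $\Lambda$ independent of $j$. Hence $v^{(j)}=\gamma^{(j)}/(q^{(j)}+\gamma^{(j)})\ge1/(1+\Lambda)$.

Suppose $P$ is singular. Then the smallest eigenvalue $p^{(j)}$ of $P_j$ tends to zero, while its $k$ largest eigenvalues stay above some $\delta>0$. Diagonalize $P_j$ with decreasing entries. The last diagonal entry of the projection $\boldsymbol\Pi$ of Appendix A is at most

$$\min\Bigl\{1,\ \frac{p^{(j)}}\delta\,\mathbf b_m^T\Bigl(\sum_{l\le k}\mathbf b_l\mathbf b_l^T\Bigr)^{-1}\mathbf b_m\Bigr\}.$$

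By bounded convergence, $v^{(j)}\to0$, a contradiction. ∎

### G. Proof of Theorem III.3

First let $d=3$. For $p>0$ and $0<w<1$, define

$$A(p,w)=\begin{pmatrix}0&a&0\\b&0&0\\0&0&c\end{pmatrix},\qquad a^2=\frac1{p(1-w)},\quad b^2=\frac{2p}{1+w},\quad c^2=\frac2{1+w},$$

with $a,b,c>0$. All eigenvalues lie outside the unit circle, so (C) holds for $tA(p,w)$ whenever $t\ge1$. By Theorem III.2, the set

$$Z=\{(p,w):\rho(A(p,w))=1\}$$

consists of the pairs for which $A(p,w)$ is stabilizable and no $tA(p,w)$ with $t>1$ is. If the stabilizable matrices formed a semialgebraic set, then so would $Z$, by the Tarski–Seidenberg theorem [14].

The map $F_{A(p,w)}$ preserves diagonal matrices. By Lemmas V.7 and IV.2(i), $(p,w)\in Z$ exactly when some diagonal $P\succ0$ solves

$$b^2p_2(1-v_2)=p_1,\qquad a^2p_1(1-v_1)=p_2,\qquad c^2(1-v_3)=1.\tag{16}$$

Let $v(p)$ be the value of $v_1$ for $P=\operatorname{diag}(p,1,1)$. This $P$ solves (16) when $w=v(p)$. So $Z$ contains the graph of $v$.

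Next, each $w$ occurs in only finitely many points of $Z$. Indeed, (16) gives $v_3=(1-w)/2$ and $(1-v_1)(1-v_2)=(1-w^2)/2$. Together with $\sum v_i=1$, this forces $\{v_1,v_2\}=\{w,(1-w)/2\}$. By (4), $v_i=v_j$ implies $p_i=p_j$. So, up to scale and order, $P=\operatorname{diag}(p',1,1)$ with $v(p')=w$. The function $v$ is strictly increasing, so this leaves finitely many $P$ up to scale. Each of them determines $p$ through (16).

A semialgebraic $Z$ would thus have empty interior, and would lie in the zero set of a nonzero polynomial [14]. Then $v$ would be an algebraic function. But a coordinate of a uniform unit vector in $\mathbb R^3$ is uniform on $[-1,1]$, so for $p>1$,

$$v(p)=\int_0^1\frac{ps^2}{1+(p-1)s^2}\,ds=\frac p{p-1}\Bigl(1-\frac{\arctan\sqrt{p-1}}{\sqrt{p-1}}\Bigr).$$

This function is not algebraic, a contradiction.

For $d>3$, pad $A(p,w)$ with a zero block. Condition (C) still holds, because $m=3=k+2$. By Lemma V.1, the set $Z$ is unchanged.

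Finally, suppose that $\kappa<1$ were sufficient for $k=1$. Consider the $3\times3$ matrices with all eigenvalues outside the unit circle. For these, stabilizability means $\rho\le1$, and $t\mapsto\kappa(tA)$ is continuous and strictly increasing near $t=1$. With Theorem III.1(a), stabilizability would then be equivalent to $\kappa\le1$. By (3), $\kappa$ is a rational function of the entries of $A$, so $Z$ would be semialgebraic. We have just shown that it is not. ∎
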